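\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Approximation by Rotary Inner Products:\\ A Short Proof via the Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-step retriever Q-RAG scores a text chunk by the inner product of a state embedding and a rotated chunk embedding. Its main theoretical guarantee is that $d$ complex features approximate a target of Sobolev smoothness $s$ with $L^2$ error $O(d^{-s/(d_x+d_y+1)})$, where $d_x$ and $d_y$ are the dimensions of the state and action spaces. The original proof passes through Sobolev extension, periodisation and two nested Fourier approximations. We give a one-page proof that needs only the Poincar\'e inequality on a cube, a change of variables and Fourier series in one variable. Under the same hypotheses it yields the better rate $O(d^{-s/(\min(d_x,d_y)+1)})$, which we show to be optimal. We also prove the accompanying density theorem directly, without quoting the Stone--Weierstrass theorem.
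\end{abstract}

\section{Introduction}

A retriever that scores candidates by inner products can embed a long document once and reuse the result at every search step. Q-RAG \citep{qrag} represents its $Q$-function in this way and encodes position by rotary position embeddings (RoPE; \citealp{rope}). In complex notation, the score of a state $x$ and a chunk $y$ at position $t$ is
\[
\Re\langle h(x),\Lambda(t)g(y)\rangle_{\C^d},
\]
where $\Lambda(t)$ is diagonal. It is natural to ask how much accuracy this factorization costs.

\citet[Appendix~A]{qrag} answer with two theorems. Their Theorem~1 says that such scores are dense among continuous functions. Their Theorem~2, which we regard as the main result, gives an explicit rate for Sobolev targets on Lipschitz domains. To prove it they expand the target in $t$, and then extend each coefficient to a torus and expand it in $x$ and $y$ jointly.

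Two observations remove most of this work. First, the encoder $h$ is arbitrary, so the target need not be approximated in $x$ at all. Second, no explicit approximating functions in $y$ are needed. It is enough to list a few linear conditions that force a function to be small, and the Poincar\'e inequality supplies them. An orthogonal projection then produces the features.

This paper contributes three things:
\begin{itemize}
\item A short proof of the rate theorem under its original hypotheses, with no extension theorem and no polynomial approximation theory (Lemma~\ref{lem} and Theorem~\ref{thm:rate}).
\item The exponent $s/(\min(d_x,d_y)+1)$, which the same proof gives at no extra cost, and a matching lower bound (Appendix~\ref{app:lower}).
\item A self-contained proof of the density theorem by one weighted average (Theorem~\ref{thm:density}).
\end{itemize}

\section{Related Work}

The only earlier proof of the rate theorem that we know of is that of \citet{qrag}. We keep their Fourier truncation in $t$ and their way of reading a sum of products as a rotary score. We do not use their low-rank lemma.

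The closest other work concerns low-rank approximation without a position variable, a subject going back to \citet{schmidt}. For sufficiently smooth domains, \citet[Theorem~2.4]{gh} obtain the rank-$r$ error $O(r^{-s/\min(d_x,d_y)})$ by projecting in one variable onto finite elements and applying the Bramble--Hilbert lemma. Our first observation is this known device. On such domains their estimate, inserted into the argument of \citet{qrag}, would also give our exponent. \citet{zhaoli} use spectral bounds of this kind for dual encoders, and \citet{bt} study sums of products in which all factors are free.

A second direction is the theory of widths of Sobolev balls \citep{bs,pinkus}. The statement of our Lemma~\ref{lem} is a classical estimate from this theory, and the devices in its proof are classical too. Imposing zero means on small cells is the idea behind Neumann bracketing of eigenvalues \citep{ch}. Iterating a bound on a subspace of finite codimension, and then projecting orthogonally, are standard in the study of Gelfand numbers \citep{pietsch}. Our contribution is to combine these into a complete short argument that quotes no width or eigenvalue estimate.

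For density, \citet{qrag} invoke the complex Stone--Weierstrass theorem, of which elementary proofs are known \citep{bd}. Our direct argument combines the peaked kernels of \citet{landau} with the normalised weights of \citet{shepard}. We claim no novelty for it as a proof of Stone--Weierstrass.

\section{Methods}

\subsection{Preliminaries}

Throughout, $d_x,d_y\ge1$, function spaces are complex unless stated otherwise, and inner products are conjugate-linear in the first argument. A score with $r$ features is the real part of a sum of $r$ products, because
\begin{equation}\label{eq:score}
\sum_{j=1}^r p_j(x)\,q_j(y)\,\phi_j(t)=\langle h(x),\Lambda(t)g(y)\rangle_{\C^r}
\quad\text{for}\quad h=(\overline{p_j}),\ \ g=(q_j),\ \ \Lambda=\diag(\phi_j).
\end{equation}
Taking the real part cannot increase the distance to a real target. It therefore suffices to approximate the target by the sums on the left of \eqref{eq:score}.

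For an integer $s\ge1$ we write the Sobolev norm as
\[
\|u\|_{H^s}^2=\sum_{j=0}^s|u|_j^2,
\qquad
|u|_j^2=\sum_{i_1,\dots,i_j}\|\partial_{i_1}\cdots\partial_{i_j}u\|_{L^2}^2 .
\]
Other usual conventions change only the constants. We use two textbook facts about first derivatives.

\paragraph{Poincar\'e inequality on a cube.}
If $R$ is an open cube of side $\ell$, $v\in H^1(R)$ and $\int_Rv=0$, then $\|v\|_{L^2(R)}\le\ell\,\|\nabla v\|_{L^2(R)}$.

\paragraph{Change of variables.}
Let $\psi:Q\to U$ be a bi-Lipschitz bijection between open subsets of $\R^m$, and let $v\in H^1(U)$. Then $v\circ\psi\in H^1(Q)$ and the chain rule holds \citep[Theorem~2.2.2]{ziemer}. In particular,
\[
\|v\|_{L^2(U)}\le C_\psi\|v\circ\psi\|_{L^2(Q)},
\qquad
\|\nabla(v\circ\psi)\|_{L^2(Q)}\le C_\psi\|\nabla v\|_{L^2(U)}.
\]

\subsection{Density of inner product scores}

We begin with the qualitative statement. The proof of the rate theorem does not depend on it.

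\begin{theorem}[Uniform approximation with a diagonal positional matrix]\label{thm:density}
Let $K=X\times Y\times T$ be a product of compact subsets of $\R^{d_x}$, $\R^{d_y}$ and $\R$. Suppose that the subalgebra $\Phi\subset C(T,\C)$ contains the constants, is closed under conjugation and separates points. Then every $f\in C(K,\R)$ is a uniform limit of scores $\Re\langle h(x),\Lambda(t)g(y)\rangle$ with $h,g$ continuous and $\Lambda$ a finite diagonal matrix with entries in $\Phi$.
\end{theorem}

\begin{proof}
The sums \eqref{eq:score} with $p_j,q_j$ continuous and $\phi_j\in\Phi$ form a unital algebra, and so does their uniform closure $\mathcal B$. We show that $f\in\mathcal B$. Write $z=(x,y,t)$ and fix $\varepsilon>0$.

\paragraph{A separating kernel.}
The set $\Delta=\{(z,z')\in K^2:|f(z)-f(z')|\ge\varepsilon\}$ is compact and misses the diagonal. Since $\Phi$ separates points, finitely many $\phi_i\in\Phi$ suffice to make
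\[
\kappa(z,z')=c\Bigl(|x-x'|^2+|y-y'|^2+\sum_i|\phi_i(t)-\phi_i(t')|^2\Bigr)
\]
positive on $\Delta$. Choose $c>0$ so that $\kappa\le1$ on $K^2$, and then $\eta\in(0,\frac12)$ so that $\kappa\ge2\eta$ on $\Delta$. Each $\kappa(\cdot,z')$ lies in $\mathcal B$, because $\Phi$ is closed under conjugation. By compactness there are points $z_1,\dots,z_J$ such that the open sets $\{\kappa(\cdot,z_j)<\eta\}$ cover $K$.

\paragraph{A weighted average.}
For $n\ge1$ put $w_j=(1-\kappa(\cdot,z_j))^n$ and $W=\sum_jw_j$. Then $(1-\eta)^n\le W\le J$, so the series $1/W=J^{-1}\sum_{k\ge0}(1-W/J)^k$ converges uniformly. Hence $F_n=\sum_jf(z_j)w_j/W$ lies in $\mathcal B$. Splitting the sum according to whether $(z,z_j)\in\Delta$ gives
\[
|f(z)-F_n(z)|\le\sum_j|f(z)-f(z_j)|\frac{w_j(z)}{W(z)}
\le\varepsilon+2J\|f\|_\infty\Bigl(\frac{1-2\eta}{1-\eta}\Bigr)^n .
\]
For large $n$ this is less than $2\varepsilon$ on all of $K$.
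\end{proof}

\subsection{The approximation rate}

The quantitative result rests on one lemma, which concerns a single spatial variable.

\begin{lemma}[A low-rank projection from vanishing means]\label{lem}
Let $Y\subset\R^m$ be a bounded Lipschitz domain and $s\ge1$ an integer. There are constants $B,C_1$, depending only on $Y$ and $s$, such that for each integer $N\ge1$ some orthogonal projection $P$ of $H^s(Y)$ has rank at most $BN^m$ and satisfies
\[
\|u-Pu\|_{L^2(Y)}\le C_1N^{-s}\|u\|_{H^s(Y)}\qquad\text{for all }u\in H^s(Y).
\]
\end{lemma}

\begin{proof}
Let $Q=(0,1)^m$. By the definition of a Lipschitz domain, each boundary point has a neighbourhood that meets $Y$, after a rigid motion, in a sheared box
\[
\{(\xi,\gamma(\xi)+\tau):\xi\in I,\ 0<\tau<\delta\},
\]
where $I\subset\R^{m-1}$ is an open cube and $\gamma$ is Lipschitz. Each interior point lies in an open cube contained in $Y$. Since $\overline Y$ is compact, $Y=\psi_1(Q)\cup\dots\cup\psi_A(Q)$ for finitely many bi-Lipschitz maps $\psi_a$. The images may overlap.

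\paragraph{One derivative.}
Cut $Q$ into $N^m$ cubes $R$ of side $1/N$. Call $v\in H^1(Y)$ \emph{balanced} if $\int_Rv\circ\psi_a=0$ for all $a$ and $R$. For balanced $v$, we change variables, apply the Poincar\'e inequality on each $R$, and change back:
\begin{equation}\label{eq:one}
\|v\|_{L^2(Y)}^2
\le C\sum_{a,R}\|v\circ\psi_a\|_{L^2(R)}^2
\le\frac{C}{N^2}\sum_{a}\|\nabla(v\circ\psi_a)\|_{L^2(Q)}^2
\le\frac{C_0^2}{N^2}\|\nabla v\|_{L^2(Y)}^2 .
\end{equation}
The constants depend only on the maps $\psi_a$.

\paragraph{Iteration and projection.}
Let $V$ consist of the $u\in H^s(Y)$ for which every $\partial^\alpha u$ with $0\le|\alpha|<s$ is balanced. It is the common kernel of at most $BN^m$ continuous linear functionals, where $B=A\cdot\#\{\alpha:|\alpha|<s\}$. For $u\in V$, applying \eqref{eq:one} to each of these derivatives gives
\begin{equation}\label{eq:iterate}
|u|_0\le(C_0/N)\,|u|_1\le\dots\le(C_0/N)^s\,|u|_s .
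\end{equation}
Let $P$ be the orthogonal projection of $H^s(Y)$ onto $V^\perp$, which has dimension at most $BN^m$. For any $u\in H^s(Y)$ we have $u-Pu\in V$ and $\|u-Pu\|_{H^s}\le\|u\|_{H^s}$. Applying \eqref{eq:iterate} to $u-Pu$ proves the lemma with $C_1=C_0^s$.
\end{proof}

\begin{theorem}[$L^2$ rate for rotary scores]\label{thm:rate}
Fix bounded Lipschitz domains $X\subset\R^{d_x}$ and $Y\subset\R^{d_y}$ and an integer $s\ge1$. Put $T=\R/2\pi\Z$ and $m=\min(d_x,d_y)$. Let $f$ be real-valued with
\[
M=\|f\|_{L^2(T;H^s(X\times Y))}+\|\partial_t^sf\|_{L^2(X\times Y\times T)}<\infty .
\]
For every integer $d\ge1$ there are $d'\le d$, maps $h\in L^2(X;\C^{d'})$ and $g\in L^2(Y;\C^{d'})$, and integers $\omega_1,\dots,\omega_{d'}$ such that, with $\Lambda(t)=\diag(e^{i\omega_1t},\dots,e^{i\omega_{d'}t})$,
\[
\bigl\|f-\Re\langle h,\Lambda g\rangle\bigr\|_{L^2(X\times Y\times T)}
\le CM\,d^{-s/(m+1)}
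\le CM\,d^{-s/(d_x+d_y+1)} .
\]
The constant $C$ depends only on $s$, $X$ and $Y$.
\end{theorem}

\begin{proof}
The sums \eqref{eq:score} treat $x$ and $y$ alike, so we may assume $d_y=m$. Unlabelled norms are those of $L^2(X\times Y\times T)$.

\paragraph{Error estimate.}
Fix $N\ge1$. By Fubini's theorem, $f$ belongs to $L^2(X\times T;H^s(Y))$ with norm at most $M$. Let the projection $P$ of Lemma~\ref{lem} act in the variable $y$. Squaring the bound of the lemma and integrating over $(x,t)$ gives $\|f-Pf\|\le C_1MN^{-s}$.

Let $S$ keep the Fourier modes $e^{ikt}$ with $|k|<N$. By Parseval's identity, $S$ is a contraction and $\|f-Sf\|\le N^{-s}\|\partial_t^sf\|$. Therefore
\begin{equation}\label{eq:error}
\|f-SPf\|\le\|f-Sf\|+\|S(f-Pf)\|\le(1+C_1)MN^{-s}.
\end{equation}

\paragraph{Counting the features.}
Let $(q_j)$ be an $H^s(Y)$-orthonormal basis of the range of $P$. Then $Pf=\sum_jc_j(x,t)q_j(y)$ with $c_j(x,t)=\langle q_j,f(x,\cdot,t)\rangle_{H^s(Y)}$ in $L^2(X\times T)$. If $c_{jk}\in L^2(X)$ is the $k$-th Fourier coefficient of $c_j$, then
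\[
SPf=\sum_j\sum_{|k|<N}c_{jk}(x)\,q_j(y)\,e^{ikt}.
\]
This is a sum of the form \eqref{eq:score} with integer frequencies and at most $2BN^{m+1}$ terms.

If $d\ge2B$, take $N=\lfloor(d/(2B))^{1/(m+1)}\rfloor$. There are then at most $d$ terms, and $N\ge\frac12(d/(2B))^{1/(m+1)}$, so \eqref{eq:error} is the required bound. If $d<2B$, the zero score has error at most $M\le(2B)^{s/(m+1)}Md^{-s/(m+1)}$.
\end{proof}

\noindent\textbf{Remark.}
The weaker bound in Theorem~\ref{thm:rate} is Theorem~2 of \citet{qrag}, with the same hypotheses and the same class of scores. When $d_y\le d_x$, our proof uses no derivative in $x$, and $g$ and $\Lambda$ can be chosen independently of $f$. We do not reprove their auxiliary lemma for non-integer $s$ or their remarks on $L^\infty$ rates, since neither theorem uses them.

\section{Comparison with Earlier Proofs}

\paragraph{No extension or periodisation.}
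\citet{qrag} need a bounded extension operator $H^s(X\times Y)\to H^s(\R^{d_x+d_y})$, followed by a cut-off estimate, a periodisation estimate and the Fourier description of $H^s$ on a torus. The extension theorem is the deepest of these inputs. For $s\ge2$ it does not follow from flattening the boundary and reflecting, because Lipschitz charts need not preserve $H^s$. In Lemma~\ref{lem} we differentiate first and compose with a chart afterwards, so charts act only on $H^1$ functions.

\paragraph{No finite elements.}
The route through \citet{gh} needs a quasi-uniform triangulation, piecewise polynomials and the Bramble--Hilbert lemma with uniform constants. Our cells only index linear conditions. They may overlap, and nothing has to be pieced together across them.

\paragraph{One resolution parameter.}
The original proof factorizes each temporal coefficient separately, sums the errors, and balances a spatial rank against a temporal cut-off. Here one projection serves all frequencies, and the single integer $N$ controls both terms of \eqref{eq:error}.

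\section{Conclusion}

The approximation rate of the Q-RAG score follows from the Poincar\'e inequality on a cube, used $s$ times, and one Fourier truncation. Leaving one spatial variable untouched shortens the proof and gives the optimal exponent. In the worst case, error $\varepsilon M$ requires on the order of $\varepsilon^{-(\min(d_x,d_y)+1)/s}$ features as $\varepsilon\to0$. As in the original theorem, the encoders are unrestricted $L^2$ maps, so these bounds concern the embedding dimension and not the size or training of the networks that compute them.

\begin{thebibliography}{99}

\bibitem[Bazarkhanov and Temlyakov(2014)]{bt}
D.~Bazarkhanov and V.~Temlyakov. Nonlinear tensor product approximation of functions. arXiv:1409.1403, 2014.

\bibitem[Birman and Solomjak(1967)]{bs}
M.~\v S. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.}, 2:295--317, 1967.

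\bibitem[Brosowski and Deutsch(1981)]{bd}
B.~Brosowski and F.~Deutsch. An elementary proof of the Stone--Weierstrass theorem. \emph{Proc. Amer. Math. Soc.}, 81:89--92, 1981.

\bibitem[Courant and Hilbert(1953)]{ch}
R.~Courant and D.~Hilbert. \emph{Methods of Mathematical Physics}, Vol.~I, Chapter~VI. Interscience, 1953.

\bibitem[Griebel and Harbrecht(2019)]{gh}
M.~Griebel and H.~Harbrecht. Analysis of tensor approximation schemes for continuous functions. arXiv:1903.04234, 2019.

\bibitem[Landau(1908)]{landau}
E.~Landau. \"Uber die Approximation einer stetigen Funktion durch eine ganze rationale Funktion. \emph{Rend. Circ. Mat. Palermo}, 25:337--345, 1908.

\bibitem[Pietsch(1987)]{pietsch}
A.~Pietsch. \emph{Eigenvalues and $s$-Numbers}. Cambridge University Press, 1987.

\bibitem[Pinkus(1985)]{pinkus}
A.~Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.

\bibitem[Schmidt(1907)]{schmidt}
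E.~Schmidt. Zur Theorie der linearen und nichtlinearen Integralgleichungen.~I. \emph{Math. Ann.}, 63:433--476, 1907.

\bibitem[Shepard(1968)]{shepard}
D.~Shepard. A two-dimensional interpolation function for irregularly-spaced data. In \emph{Proc. 23rd ACM National Conference}, pp.~517--524, 1968.

\bibitem[Sorokin et~al.(2025)]{qrag}
A.~Sorokin, N.~Buzun, A.~Anokhin, et~al. Q-RAG: Long context multi-step retrieval via value-based embedder training. arXiv:2511.07328, 2025.

\bibitem[Su et~al.(2021)]{rope}
J.~Su et~al. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864, 2021.

\bibitem[Zhao and Li(2026)]{zhaoli}
Z.~Zhao and S.~Li. Low-interaction-rank learning: Unifying multiplicative dual-encoder heads. arXiv:2608.11661, 2026.

\bibitem[Ziemer(1989)]{ziemer}
W.~P. Ziemer. \emph{Weakly Differentiable Functions}. Springer, 1989.

\end{thebibliography}

\appendix
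\section{Optimality of the exponent}\label{app:lower}

\citet{qrag} describe their $L^2$ theorem as sharp. Theorem~\ref{thm:rate} shows that its exponent can be increased, and here we show that no further increase is possible. The argument combines the usual disjoint bump functions with the rank bound of \citet{schmidt}. Nothing above depends on it.

\begin{theorem}[Matching lower bound]
Let $X,Y,T,s,m$ be as in Theorem~\ref{thm:rate}. There is $c>0$ such that, for every $d\ge1$, some smooth real function $f\ne0$ satisfies
\[
\|f-F\|_{L^2(X\times Y\times T)}\ge cM\,d^{-s/(m+1)}
\]
for all scores $F=\Re\langle h,\Lambda g\rangle$ with at most $d$ square-integrable features and integer frequencies.
\end{theorem}

\begin{proof}
Put $N=\lceil(2d)^{1/(m+1)}\rceil$ and $n=N^m$, so that $nN\ge2d$.

\paragraph{The target.}
Cut a fixed cube in $X$ into $N^{d_x}\ge n$ equal cubes. In $n$ of them place rescaled copies $u_1,\dots,u_n$ of a fixed real smooth bump, each of unit $L^2$ norm. They have disjoint supports and satisfy $\|\partial^\alpha u_j\|_{L^2}\le CN^{|\alpha|}$ for $|\alpha|\le s$. Construct $v_1,\dots,v_n$ on $Y$ in the same way, and set
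\[
a(x,y)=\sum_{j=1}^nu_j(x)v_j(y),\qquad f(x,y,t)=2a(x,y)\sum_{k=1}^N\cos kt .
\]
Then $\|a\|_{L^2}=\sqrt n$ and $\|a\|_{H^s}\le CN^s\sqrt n$, so $M\le CN^s\sqrt{nN}$.

\paragraph{The error at each frequency.}
For $1\le k\le N$, let $r_k$ count the features of $F$ with frequency $k$ or $-k$. Thus $\sum_kr_k\le d$. The $k$-th Fourier coefficient of $f$ is $a$. The $k$-th coefficient $F_k$ of $F$ is a sum of $r_k$ products $p(x)q(y)$. Let $\Pi$ be the orthogonal projection of $L^2(Y)$ onto the span of these functions $q$. Acting in $y$, the contraction $I-\Pi$ annihilates $F_k$, so
\[
\|a-F_k\|_{L^2}^2\ge\|(I-\Pi)a\|_{L^2}^2=n-\sum_{j=1}^n\|\Pi v_j\|_{L^2}^2\ge n-r_k .
\]
The last step is Bessel's inequality for the system $(v_j)$, applied to each member of an orthonormal basis of the range of $\Pi$. Parseval's identity now gives
\[
\|f-F\|_{L^2}^2\ge2\pi\sum_{k=1}^N(n-r_k)\ge2\pi(nN-d)\ge\pi nN\ge c'M^2N^{-2s}.
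\]
Since $N\le2(2d)^{1/(m+1)}$, the theorem follows.
\end{proof}

\end{document}
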